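# ABOUT ONE PIXEL PER ATOM: COMPLETING RANDOMLY SUPPORTED PATCHES IN ENSEMBLES OF FLAT, INCOHERENT TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many random pixels determine a noiseless patch of $n$ pixels that is $\tau$-sparse, $\tau\le n/2-1$, in an unknown member of a known ensemble of dictionaries. The dictionaries are unit-norm tight frames with entries at most $B/\sqrt n$ in magnitude, the support is uniformly random, and the coefficients are generic. If the coherence of the ensemble is at most $B/\sqrt n$, then $\tau+O(B\sqrt{\tau\ell}+B^2\ell^4)$ pixels make the true representation the unique sparsest one. Here $\ell$ is the logarithm of the ratio of the number of atoms to the failure probability. The leading term equals that of Gaussian measurements. For a polynomially small failure probability, the second term is optimal up to a constant for some dictionaries. The proof rests on a theorem of independent interest: with high probability, a projection determinantal process with weak pairwise correlations contains an independent sample with almost the same marginals.

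*Index Terms*— image completion, dictionary ensembles, uniqueness, random submatrices, determinantal processes

## 1. INTRODUCTION

Nonlocal methods such as BM3D [2] and PLE [3] restore an image by assigning its patches to groups and representing each group in a dictionary of its own. When pixels are missing, the dictionary, the support and the coefficients of a patch must all be inferred from the pixels that remain. Miandji and Unger [1] asked when this can be done exactly. They showed that random pixels preserve the rank of $r$ given atoms with high probability. Their bound requires at least $r\log r$ pixels, whereas $r$ Gaussian measurements suffice [4]. Pixels are much easier to acquire than Gaussian projections, so it matters whether this loss is real.

For the worst support, it is. In this paper, we show that for random supports, the model used in the experiments of [1], there is no loss to first order. For every ensemble of flat and sufficiently incoherent tight frames, $(1+o(1))\tau$ random pixels identify a generic $\tau$-sparse patch, provided $\tau$ exceeds a polylogarithmic size and is below $n/2$. Likewise, $(2+o(1))\tau$ pixels preserve the rank of two random supports when $\tau\le n/4$. We also bound the second-order term and show that the bound is attained. The dictionaries are deterministic, and their number enters only through a logarithm. Our results concern uniqueness, and we do not give an efficient decoder.

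**Notations** - All matrices are real. We write $A_{\Lambda,I}$ for the submatrix with rows $\Lambda$ and columns $I$, and a dot stands for all rows or all columns. The smallest singular value is $\sigma_{\min}$. The letters $C,c$ denote positive absolute constants, and $C$ may change from line to line.

## 2. PROBLEM DEFINITION

Let $\Psi=\{D_k\}_{k=1}^K$, where $D_k\in\mathbb R^{n\times L_k}$. The columns are called atoms, and their total number is $L=\sum_kL_k$.

**Definition 1.** *The ensemble $\Psi$ is $(B,\mu)$-regular if:*

- *all atoms have unit norm, and $D_kD_k^T=(L_k/n)\,\mathrm{Id}$ for every $k$;*
- *all entries have magnitude at most $B/\sqrt n$;*
- *any two atoms, from the same dictionary or from different ones, have inner product at most $\mu$ in magnitude.*

Necessarily $B\ge1$. A single Hadamard basis is $(1,0)$-regular, and the two-dimensional DCT is $(2,0)$-regular. Overcomplete dictionaries are allowed.

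**Definition 2.** *A generic $\tau$-sparse patch in $D_k$ is a vector $p=D_kx$, where the support $I$ of $x$ is a uniformly random $\tau$-subset of the atoms of $D_k$, and $x_I$ has a density on $\mathbb R^\tau$ given $I$.*

The measurements are those of the spike ensemble of [1]. We observe $p_\Lambda$, where $\Lambda$ is a uniformly random set of $m\le n$ pixels, independent of the patch. Since $k$ is unknown, the completion problem is

$$\min_{k',\,x'}\ \|x'\|_0\quad\text{s.t.}\quad (D_{k'}x')_\Lambda=p_\Lambda. \tag{1}$$

Fewer than $\tau$ pixels cannot determine $x$, even if $k$ and $I$ are known. We ask how many more are needed.

## 3. UNIQUENESS

We first review the available guarantees, and then state and prove our results.

Gleichman and Eldar [4] reduced uniqueness over an ensemble to the requirement that sensing preserve the rank of any two sets of $\tau$ atoms taken together. A Gaussian matrix does so with $2\tau$ rows. For a single generic signal, the optimal rate is asymptotically one measurement per nonzero coefficient [5]. For pixels and a fixed set of atoms of rank $r$, the failure probability obtained in [1] is $re^{-m/(n\alpha)}$, where $\alpha\ge r/n$ is the largest leverage score. Logarithmic factors also occur in [6, 7], and Király and Theran [7] asked when they can be removed. For all supports simultaneously, the recent restricted isometry bound of [8] uses $O(\tau\log\tau\log(n/\tau))$ rows of a unitary matrix with entries of equal modulus.

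More is known for random supports in one dictionary. Tropp [9] proved linear independence of random spikes and sines when they form a small constant fraction of the two bases. Chen et al. [10] recently proved recovery by basis pursuit for every flat unitary matrix when $m/n$ is fixed and $\tau$ is a sufficiently small multiple of $m$. A criterion for basis pursuit to have its Gaussian phase transition appears in [11]; that transition lies a constant factor above $\tau$. Limiting singular value distributions of random submatrices are studied in [12, 13, 14]. Such limits leave room for $o(n)$ zero singular values, so they do not imply uniqueness.

For a failure probability $\eta\in(0,1)$, put

$$\ell=\log(4L/\eta),\qquad \kappa=B^2+\mu^2m,\qquad \Delta=\sqrt{\kappa m\ell}+\kappa\ell^4. \tag{2}$$

**Theorem 1.** *Let $\Psi$ be $(B,\mu)$-regular, and let $p=D_kx$ be a generic $\tau$-sparse patch with $1\le\tau\le n/2-1$. If*

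$$m\ge\tau+C\Delta, \tag{3}$$

*then, with probability at least $1-\eta$, the pair $(k,x)$ is the unique solution of* (1).

When $\mu\le B/\sqrt n$, we have $\kappa\le2B^2$, and (3) follows from

$$m\ge\tau+C\big(B\sqrt{\tau\ell}+B^2\ell^4\big). \tag{4}$$

The next theorem is the corresponding statement on rank preservation. The case $q=2$ is the experiment of [1].

**Theorem 2.** *Let $\Psi$ be $(B,\mu)$-regular, $q\in\{1,2\}$, and $r=q\tau\le n/2$. Fix $q$ different dictionaries, and draw $\tau$ atoms uniformly without replacement from each, independently of one another and of $\Lambda$. Let $A\in\mathbb R^{n\times r}$ contain these atoms. If $m\ge r+C\Delta$, then:*

*(i) For every $t\ge0$,*

$$\mathbb P\{\sigma_{\min}(A_{\Lambda,.})\le t/\sqrt{mn}\}\le\eta/L+4t^2.$$

*In particular, $A_{\Lambda,.}$ has rank $r$ with probability at least $1-\eta/L$.*

*(ii) For any fixed atom $b$ of any other dictionary, $[A,b]_{\Lambda,.}$ has rank $r+1$ with probability at least $1-\eta/L$.*

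The matrix $A_{\Lambda,.}$ has full column rank exactly when the columns of $A$, together with the spikes at the missing pixels, are linearly independent. We will construct a random basis of spikes and atoms that contains all of these vectors.

Let $P$ be an orthogonal projection on $\mathbb R^E$, where $E$ is finite. Its *determinantal set* $Y$ takes each value $J\subset E$ of size $\operatorname{rank}P$ with probability $\det P_{J,J}$. If $P$ is the Gram matrix of a family of vectors, then $Y$ indexes a basis of their span. We use three standard facts [15, 16].

**(F1)** We have $\mathbb P\{i\in Y\}=P_{ii}$, and $E\setminus Y$ is the determinantal set of $\mathrm{Id}-P$.

**(F2)** Given whether $k\in Y$, the set $Y\setminus\{k\}$ is determinantal. Its projection on $\mathbb R^{E\setminus\{k\}}$ has entries $P_{ij}-\zeta P_{ik}P_{kj}$, where $\zeta=1/P_{kk}$ if $k\in Y$, and $\zeta=-1/(1-P_{kk})$ otherwise.

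**(F3)** One can sample $Y$ by choosing $i$ with probability proportional to $P_{ii}$, replacing $P$ by $P-P_{.,i}P_{i,.}/P_{ii}$, and repeating until $P=0$.

**Theorem 3.** *Let $P$ be an orthogonal projection on $\mathbb R^E$, $|E|=N$, with $\pi_i=P_{ii}\in(0,1)$ and $v_i=\pi_i(1-\pi_i)$. Suppose that*

$$P_{ij}^2\le\rho\,v_iv_j\qquad(i\ne j). \tag{5}$$

*For any $\ell\ge\log(2N)$, let $\varepsilon=C(\sqrt{\rho\ell}+\rho\ell^4)$. Let $X$ contain each $i$ independently with probability $\max(\pi_i-\varepsilon v_i,0)$. Then $X$ can be coupled with the determinantal set $Y$ of $P$ so that $X\subset Y$ with probability at least $1-e^{-\ell}$.*

*Proof.* We reveal $Y$ in random order and show that its conditional marginals stay close to $\pi_i$ until almost the end.

**Step 0: the process.** Give each index $i$ an independent exponential time $\theta_i$ of mean one, at which we reveal whether $i\in Y$. Call $i$ *active* before that time. By (F2), the conditional law on the active indices at time $s$ has a projection $P(s)$. Put

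$$\lambda=\lambda_s=\rho e^s,\qquad \Gamma=C_1\ell,\qquad \lambda_*=c\ell^{-3},\qquad s_*=\max\{0,\log(\lambda_*/\rho)\}.$$

We choose the absolute constant $C_1$ in Step 1, and then take $c$ sufficiently small. If $s_*=0$, we go directly to Step 5. Otherwise $\lambda\le\lambda_*$ on $[0,s_*]$. Since $\sum_{j\ne i}P_{ij}^2=v_i$, condition (5) gives $\rho\ge4/N$, so $s_*\le\log N$.

The weights $v_i$ keep their initial values, and sums run over active indices. We use the inner product $\langle f,g\rangle=\sum_jv_jf_jg_j$ and its norm. A symmetric kernel $F$ has columns $F_i$ and acts by $(Ff)_i=\sum_jv_jF_{ij}f_j$. Operator norms refer to this action. For active indices, define

$$R_{ij}=\frac{P_{ij}(s)}{\sqrt{v_iv_j}}\ \ (i\ne j),\qquad R_{ii}=0,\qquad S_{ij}=R_{ij}^2,$$

$$d_i=\frac{P_{ii}(s)-\pi_i}{v_i},\qquad \omega_i=\sum_jv_jS_{ij},\qquad a_i=\|S_i\|^2.$$

The operator $R$ is unitarily equivalent to $P(s)$ minus its diagonal, so $\|R\|\le1$. Because $P(s)$ is a projection, $\omega_i=P_{ii}(s)(1-P_{ii}(s))/v_i$. Hence $|\omega_i-1|\le|d_i|$.

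When $k$ is revealed, put $z=v_k\zeta$. For the remaining indices $i\neq j$, (F2) gives

$$R_{ij}\to R_{ij}-zR_{ik}R_{kj},\qquad d_i\to d_i-zS_{ik}. \tag{6}$$

Conditionally on the past and on $k$, as long as $\omega_k>0$,

$$\mathbb Ez=0,\qquad \mathbb Ez^2=v_k/\omega_k,\qquad |z|\le1/\omega_k.$$

Thus the drift of $S_{ij}$, for $i\ne j$, is

$$H_{ij}=\sum_k\frac{v_k}{\omega_k}S_{ik}S_{kj}.$$

We define $H_{ii}$ by the same formula. Freeze each entry of $S$ when either of its indices is revealed, and write $S=G+M$, where $M$ is a matrix martingale starting at zero. On active pairs,

$$G_{ij}(s)=S_{ij}(0)+\int_0^sH_{ij}(s')\,ds'\ \ (i\ne j),\qquad G_{ii}=0.$$

Let $g_i=\|G_i\|^2$, again summing only over active indices.

Let $T$ be the minimum of $s_*$ and the first time at which one of the following bounds fails for active indices:

$$S_{ij}\le\Gamma\lambda,\qquad d_i^2\le\Gamma\lambda,\qquad g_i\le4\lambda,\qquad a_i\le100\lambda. \tag{7}$$

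Initially $S_{ij},g_i,a_i\le\rho$ and $d_i=0$. For small $c$ we have $\Gamma\lambda\le1/4$. Before $T$, therefore,

$$\tfrac12\le\omega_i\le\tfrac32,\quad |z|\le2,\quad \mathbb Ez^2\le2v_k,\quad H_{ij}\le200\lambda,\quad 0\le G_{ij}\le201\lambda. \tag{8}$$

We use the matrix Freedman inequality [17]. Let $Z$ be a martingale of symmetric matrices of order at most $N$, starting at zero. If its jumps have norm at most $J$ and its predictable quadratic variation has norm at most $V$, then

$$\mathbb P\{\sup\|Z\|\ge t\}\le2N\exp\!\big(-t^2/(2V+2Jt/3)\big).$$

The discrete-time statement carries over to our processes by refining a time grid, since they have bounded rates and at most $N$ jumps.

Suppose that, up to $T$, the jumps at time $s$ are at most $J\lambda_s^h$, with $h\in\{\frac12,1\}$, and the quadratic variation grows at rate at most $\sigma^2\lambda_s$. Apply the inequality on $[0,j]$ for each integer $j\le s_*+1$. Except with probability $e^{-10\ell}$, we obtain

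$$\|Z(s)\|\le C\big(\sigma\sqrt{\ell\lambda_s}+J\ell\lambda_s^h\big)\quad\text{for all }s\le T. \tag{9}$$

We apply (9) to at most $4N^2$ martingales, stopping each scalar one when one of its indices is revealed. We work on the event, of probability at least $1-e^{-8\ell}$, that all these bounds hold.

**Step 1: the entries.** By (6)–(8), $R_{ij}$ and $d_i$ are martingales with jumps at most $2\Gamma\lambda$ and variation rate at most $200\lambda$. Hence

$$|R_{ij}|,\ |d_i|\le\sqrt\rho+C\sqrt{\ell\lambda}+C\Gamma\ell\lambda,$$

where $C$ does not depend on $C_1$. Choosing $C_1$ large and then $c$ small makes the right side at most $\frac12\sqrt{\Gamma\lambda}$. From now on $C$ may depend on $C_1$, but in Steps 2–4 it does not depend on $c$.

**Step 2: the operator $M$.** Let $W_k$ denote multiplication by the function $R_k$. When $k$ is revealed, the jump of $M$ is

$$-2z\,W_kRW_k+z^2\,S_k\otimes S_k-z^2O_k.$$

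Here $O_k$ removes the diagonal of $S_k\otimes S_k$. It acts by multiplication by $v_iS_{ik}^2\le a_k$. The jump has norm at most $C\Gamma\lambda$.

We have $\|R\|\le1$, and the Schur test gives $\|S\|\le\max_i\omega_i\le2$ on the active indices. Consequently,

$$\sum_kv_k(W_kRW_k)^2\preceq\Gamma\lambda\sum_kv_kW_k^2\preceq2\Gamma\lambda\,\mathrm{Id},$$

$$\sum_kv_k(S_k\otimes S_k)^2=\sum_kv_ka_k\,S_k\otimes S_k\preceq100\lambda\,S^2\preceq400\lambda\,\mathrm{Id},$$

$$\sum_kv_kO_k^2\preceq(100\lambda)^2\,\mathrm{Id}.$$

The square of a sum of three symmetric operators is at most three times the sum of their squares, and $\mathbb Ez^4\le8v_k$. The variation rate of $M$ is therefore at most $C\Gamma\lambda$. By (9),

$$\|M\|\le C\ell\sqrt\lambda. \tag{10}$$

Restricting $M$ to the active indices does not increase its norm.

**Step 3: the columns of $G$.** Let $g$ be the maximum of $g_i$ over active $i$. On the active indices,

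$$H_i=\sum_k\frac{v_kS_{ik}}{\omega_k}\,G_k+M(S_i/\omega).$$

The coefficients in the sum are nonnegative, and their total is at most $\omega_i/\min_k\omega_k\le1+4\sqrt{\Gamma\lambda}$. Using (7) and (10), we get

$$\|H_i\|\le\sqrt g+C\ell\lambda\le3\sqrt\lambda. \tag{11}$$

Between jumps, $g_i$ grows at rate $2\langle G_i,H_i\rangle$. When $k$ is revealed, it drops by $v_kG_{ik}^2$, and these drops contribute the drift $-g_i$.

Put $u_i=g_i/\lambda$ and $u=g/\lambda$. Division by $\lambda$ contributes a further drift $-u_i$. By (11), the drift of $u_i$ is at most

$$2\sqrt{u_iu}-2u_i+C\ell\sqrt\lambda\ \le\ u-u_i+C\ell\sqrt\lambda. \tag{12}$$

The martingale part $Z_i$ of $u_i$ has jumps of size $v_kG_{ik}^2/\lambda\le C\lambda$ and variation rate at most $C\lambda u_i\le C\lambda$. Thus $|Z_i|\le C\sqrt{\ell\lambda}$.

Consider $\varphi=\max_i(u_i-Z_i)$, taken over active indices. It is Lipschitz between revelations and can only jump downward. At a maximizing index, $u-u_i\le2\max_j|Z_j|$. Hence (12) gives $\varphi'\le C\ell\sqrt\lambda$ almost everywhere. Since $\varphi(0)\le1$ and $\int_0^s\sqrt{\lambda_{s'}}\,ds'\le2\sqrt{\lambda_s}$, we conclude that

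$$u\le1+C\ell\sqrt\lambda\le2.$$

**Step 4: the fourth moments.** Fix $i$, and recall that $a_i=\sum_jv_jR_{ij}^4$. Put $\psi_k=\sum_jv_jR_{kj}R_{ij}^3$. Hölder's inequality and the bound $\|R\|\le1$ give, respectively,

$$|\psi_k|\le a_k^{1/4}a_i^{3/4}\le100\lambda,\qquad \sum_kv_k\psi_k^2\le\sum_jv_jR_{ij}^6\le100\Gamma\lambda^2. \tag{13}$$

Expanding the fourth power in (6), we see that revealing $k\ne i$ changes $a_i$ by

$$-v_kS_{ik}^2-4zR_{ik}\psi_k+6z^2S_{ik}\langle S_i,S_k\rangle+\xi_k. \tag{14}$$

The remainder $\xi_k$ collects the cubic and quartic terms. By Hölder's inequality again, $|\xi_k|\le C|z|^3|R_{ik}|^3\lambda$. The drift of $a_i$ is therefore at most

$$-a_i+6\langle S_i,H_i\rangle+C\lambda\sqrt{\Gamma\lambda}.$$

By (11), the drift of $\bar a_i=a_i/\lambda$ is at most

$$-2\bar a_i+18\sqrt{\bar a_i}+1\le82-\bar a_i.$$

Each term of (14) other than the one linear in $z$ has magnitude at most $C(|z|+v_k)\Gamma\lambda S_{ik}$. Together with (13) and $\Gamma^3\lambda\le1$, this bounds the jumps of $\bar a_i$ by $C\sqrt{\Gamma\lambda}$. Its variation rate is at most

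$$\frac C{\lambda^2}\Big(\Gamma\lambda\sum_kv_k\psi_k^2+\Gamma^2\lambda^2a_i\Big)\le C\Gamma^2\lambda.$$

By (9), its martingale part $\bar Z_i$ satisfies $|\bar Z_i|\le C\ell^{3/2}\sqrt\lambda\le1$. The function $\bar a_i-\bar Z_i$ starts at a value at most $1$, and its derivative is at most $83-(\bar a_i-\bar Z_i)$. Hence $\bar a_i\le84$.

Steps 1, 3 and 4 strictly improve every bound in (7), up to and including time $T$. By right continuity, (7) holds throughout $[0,s_*]$ with probability at least $1-e^{-8\ell}$.

**Step 5: the coupling.** Give each index an independent uniform variable $U_i$ on $[0,1]$ and an independent Poisson process $\Pi_i$ of rate $2(1-\pi_i)$.

If $\theta_i\le s_*$, realize the revelation by putting $i\in Y$ exactly when $U_i\le P_{ii}(\theta_i-)$. Put $i\in X'$ exactly when

$$U_i\le\pi_i-v_i\sqrt{\Gamma\rho e^{\theta_i}}.$$

When (7) holds, each such member of $X'$ belongs to $Y$.

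The indices still active at $s_*$ that lie outside $Y$ form the determinantal set of $Q=\mathrm{Id}-P(s_*)$. If (7) holds, or if $s_*=0$, then $Q_{ii}\le2(1-\pi_i)$. In that case we sample this set as follows. At each point of $\Pi_i$, accept $i$ with probability $Q_{ii}/(2(1-\pi_i))$, and upon acceptance update $Q$ as in (F3). The diagonal of $Q$ only decreases, and $i$ is accepted at rate $Q_{ii}$, so the accepted set has the required law. If (7) has failed, complete $Y$ according to its conditional law in any way.

The rank of $Q$ drops by one at a rate equal to its current value. The procedure therefore ends by time $3\ell$, except with probability at most $Ne^{-3\ell}\le e^{-2\ell}$. For $\theta_i>s_*$, put $i\in X'$ exactly when $\pi_i>1/2$ and $\Pi_i$ has no point in $[0,3\ell]$. Then $X'\subset Y$, except with probability at most $e^{-8\ell}+e^{-2\ell}\le e^{-\ell}$.

Membership of $i$ in $X'$ depends only on $(\theta_i,U_i,\Pi_i)$, so these events are independent. Using $\min(\pi_i,1-\pi_i)\le2v_i$ and $e^{-s_*}\le\rho\ell^3/c$, we find

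$$\mathbb P\{i\in X'\}\ge\pi_i-v_i\sqrt{\Gamma\rho}\int_0^\infty e^{-s/2}\,ds-12\ell v_ie^{-s_*}\ge\pi_i-\varepsilon v_i.$$

Independent thinning of $X'$ gives $X$. ∎

*Proof of Theorem 2.* Put $m_0=(m+r)/2$ and $\gamma=m_0/n\le3/4$. Let $E$ consist of the $n$ pixels and all atoms of the $q$ dictionaries, so that $\ell\ge\log(2|E|)$. Assign to pixel $i$ the vector $\sqrt{1-\gamma}\,e_i$. Assign to atom $j$ of $D_k$ that atom multiplied by $\sqrt{\beta_j}$, where $\beta_j=m_0/(qL_k)\le3/4$. Call these vectors $f_e$, $e\in E$.

Tightness gives $\sum_ef_ef_e^T=\mathrm{Id}$, so their Gram matrix $P$ is a projection. Its diagonal entries are $1-\gamma$ for pixels and $\beta_j$ for atoms. The ratio $P_{ee'}^2/(v_ev_{e'})$ is zero for two pixels, at most $4B^2/m_0$ for a pixel and an atom, and at most $16\mu^2$ for two atoms. Thus (5) holds with $\rho=16\kappa/m$. The hypothesis on $m$ ensures $\rho\le1/2$.

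For (ii), project all the $f_e$ onto $b^\perp$. Their Gram matrix becomes the projection $P'=P-ww^T$, where $w_e=f_e^Tb$. Regularity gives $w_e^2\le\rho v_e$. Each diagonal entry, and hence each $v_e$, changes by at most $\rho v_e$. Off the diagonal, $|P'_{ee'}|\le2\sqrt{\rho v_ev_{e'}}$. So $P'$ satisfies (5) with $16\rho$ in place of $\rho$. Its determinantal set indexes vectors $f_e$ that are linearly independent together with $b$.

Apply Theorem 3 to $P$ for (i), and to $P'$ for (ii). After thinning, in either case we obtain a set $X$ with independent inclusion probabilities $\pi_e-\varepsilon v_e$, where $\pi_e,v_e$ refer to $P$ and $\varepsilon m\le C\Delta$. It lies in the determinantal set except with probability $e^{-\ell}$. If the constant in the hypothesis is large enough, then $\varepsilon m\le(m-r)/8$.

Let $\Lambda_0$ be the set of pixels outside $X$. Its size is binomial with mean at most $m-3(m-r)/8$. The number of atoms of $X$ in each dictionary is binomial with mean between $\tau+3(m-r)/(8q)$ and $m$. Since $m-r\ge C\sqrt{m\ell}$, Bernstein's inequality shows that $|\Lambda_0|\le m$ and that each dictionary contributes at least $\tau$ atoms, except with probability $3e^{-\ell}$.

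Given their sizes, these sets are independent and uniform. Enlarge $\Lambda_0$ at random to size $m$, and shrink each set of atoms at random to size $\tau$. If the sizes are unsuitable, draw fresh sets instead. The result has the law of $(\Lambda,A)$. Except with probability $4e^{-\ell}=\eta/L$, the selected atoms and the spikes outside $\Lambda$ all belong to the determinantal set. This proves both rank statements.

For the singular value bound, let $D$ concatenate the $q$ dictionaries. Let $\Omega$ be the pixels outside the determinantal set of $P$, and let $J$ be the atoms inside it. Then $|\Omega|=|J|$, and the pair $(\Omega,J)$ has probability

$$(1-\gamma)^{n-|\Omega|}\det(D_{\Omega,J})^2\prod_{j\in J}\beta_j.$$

Apply Cramer's rule, and sum over the pairs obtained by deleting one row and one column. This gives

$$\mathbb E\|D_{\Omega,J}^{-1}\|_F^2\le\frac{n\sum_j\beta_j}{1-\gamma}\le4mn.$$

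When the coupling succeeds, $\Omega\subset\Lambda$ and $J$ contains the atoms of $A$. Hence $\sigma_{\min}(A_{\Lambda,.})\ge\sigma_{\min}(D_{\Omega,J})$. Markov's inequality completes the proof of (i). ∎

*Proof of Theorem 1.* Let $A=(D_k)_{.,I}$. Consider the event that $[A,b]_{\Lambda,.}$ has rank $\tau+1$ for every atom $b$ of the ensemble outside $A$.

For each atom of another dictionary, this fails with probability at most $\eta/L$, by Theorem 2(ii). Adding a uniformly chosen unused atom of $D_k$ to $I$ gives a uniform set of size $\tau+1$. By Theorem 2(i), applied with $\tau+1$, the expected number of failing atoms in $D_k$ is at most $(L_k-\tau)\eta/L$. The event thus has probability at least $1-\eta$.

On this event, the range $V$ of $A_{\Lambda,.}$ has dimension $\tau$. Take any $(k',J)\ne(k,I)$ with $|J|\le\tau$, and suppose that the range of $(D_{k'})_{\Lambda,J}$ contains $V$. Then the two spaces coincide and $|J|=\tau$. So $J$ contains an atom outside $A$ whose restriction to $\Lambda$ lies in $V$, a contradiction.

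The coefficient vectors $x_I$ that $(k',J)$ can explain therefore form a proper subspace of $\mathbb R^\tau$. There are finitely many competitors, and $x_I$ almost surely avoids all their subspaces. Finally, $A_{\Lambda,.}$ is injective, so the coefficients on $I$ are unique. ∎

Several ideas in these proofs have earlier sources. Comparing a dependent model with an independent one by sequential exposure follows Kim and Vu [18]. Revealing coordinates in random order is one of the localization schemes of [19], and following matrix entries along a martingale flow resembles the method of [20]. The rejection sampler in Step 5 is a continuous-time form of the one in [21], and the expected inverse bound is a standard volume sampling calculation [22]. The new part is the control of the conditional projections in Steps 1–4, which uses only the pairwise condition (5).

## 4. CASE STUDIES

We examine three kinds of ensembles analytically. We have not optimized the constants, and we make no numerical claim for small patches.

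**The DCT with random bases.** The first case is modelled on the first experiment of [1]. Take the two-dimensional DCT and $K-1$ independent uniformly random orthonormal bases. By concentration on the sphere, with high probability the ensemble is regular with $B^2=O(\log Kn)$ and $\mu^2=O(\log(Kn)/n)$. If $K$ and $1/\eta$ are polynomial in $n$, Theorem 1 requires

$$m=\tau+O(\sqrt\tau\log n+\log^5n)$$

pixels. Theorem 2 requires the same number with $2\tau$ in place of $\tau$.

**General incoherent ensembles.** The first-order result needs much less incoherence than (4). If $\mu=o(\ell^{-2})$ and $B^2\ell^4=o(\tau)$, then (3) holds with $m=(1+o(1))\tau$. This includes overcomplete tight frames.

Some restriction on coherence is necessary. Let $D_1$ be a Hadamard basis, and let $D_2$ be $D_1$ with the sign of one row reversed. Then $D_1x$ and $D_2x$ cannot be distinguished unless that pixel is observed.

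Randomness of the support is also necessary. If $I$ is a subgroup of size $\tau$ in a Walsh–Hadamard basis, the selected columns have only $\tau$ distinct rows, each repeated equally often. All of them must be observed, which takes order $\tau\log\tau$ random pixels when $n\ge\tau^2$.

**Block dictionaries.** The third case shows that the term $B\sqrt{\tau\ell}$ in (4) cannot be reduced in general.

**Proposition 1.** *Let $D$ be block diagonal with $B^2\ge2$ orthonormal Hadamard blocks of equal size, so that $\{D\}$ is $(B,0)$-regular. If $4B^2\le\tau\le n/2$ and $\tau\le m\le3\tau/2$, then a generic $\tau$-sparse patch fails to give the unique solution of* (1) *with probability at least*

$$e^{-8}(n+1)^{-3}\exp\!\Big(-\frac{8(m-\tau)^2}{B^2\tau}\Big).$$

*Proof.* If the first block contains more selected atoms than observed pixels, then $D_{\Lambda,I}$ has a kernel and uniqueness fails. By Markov's inequality, this block contains fewer than $m/B^2+1$ observed pixels with probability at least $1/(n+1)$.

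Put $j=\lceil m/B^2\rceil+1$ and $t=j-\tau/B^2$. Then $0<t\le(m-\tau)/B^2+2\le\tau/B^2$, so $j\le\min(\tau,n/B^2)$. The number of selected atoms in the block is hypergeometric. It equals $j$ with probability at least

$$\mathbb P\{\mathrm{Bin}(n/B^2,\tau/n)=j\}\;\mathbb P\{\mathrm{Bin}(n-n/B^2,\tau/n)=\tau-j\}.$$

The method of types, with relative entropy bounded by the chi-square divergence, gives

$$\mathbb P\{\mathrm{Bin}(h,\beta)=y\}\ge\frac1{h+1}\exp\!\Big(-\frac{(y-h\beta)^2}{h\beta(1-\beta)}\Big)$$

for integers $0\le y\le h$. The product above is therefore at least $(n+1)^{-2}\exp(-4B^2t^2/\tau)$. Moreover,

$$\frac{4B^2t^2}\tau\le\frac{8(m-\tau)^2}{B^2\tau}+8.$$

Independence of $I$ and $\Lambda$ finishes the proof. ∎

For large $n$ and $\eta\le n^{-4}$, these dictionaries therefore need $m-\tau\ge c\min(\tau,B\sqrt{\tau\ell})$. When $\tau\ge B^2\ell^7$, this matches (4), and the required number of pixels is $\tau+\Theta(B\sqrt{\tau\ell})$.

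## 5. CONCLUSIONS

For generic, randomly supported patches in ensembles of flat and incoherent tight frames, random pixels achieve the same first-order uniqueness threshold as Gaussian measurements, from polylogarithmic sparsity up to half the patch size. When the coherence is at most $B/\sqrt n$, the excess is $O(B\sqrt{\tau\ell}+B^2\ell^4)$, and block Hadamard dictionaries attain the first of these terms.

Several questions remain. The excess may be much smaller for a single Hadamard or DCT basis. Theorem 2(i) gives polynomial noise amplification once the support is known, but we have not analyzed the selection of a support from noisy pixels. It is also open to us whether an efficient decoder can approach this number of pixels.
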